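# Sharp Dimension Thresholds for the Consistency of Canonical Correlation Analysis Based on Rényi's Pseudodistances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rényi's Pseudodistance Canonical Correlation Analysis (RPCCA) searches for the most dependent linear combinations of two random vectors. Its kernel estimator of the first canonical pair is known to be weakly consistent in fixed dimension. We determine how fast the dimensions $q\le p$ may grow with the sample size $n$. Fix the tuning parameter $\tau>0$, and consider the class of models with bounded, $L^1$-equicontinuous projected densities, consistent sample means and covariance matrices, and well-separated maxima. With the original Gaussian kernel and bandwidths, the estimator is consistent for all such models with $q\le\bar q_n$ and $p\le\bar p_n$, where $\bar q_n\le \bar p_n$, if and only if $\bar q_n=o(n^{1-\tau/(3+3\tau)})$ and $\bar p_n=o(n^{1-\alpha})$. Here $\alpha$ is the median of $\tau/(5+5\tau)$, $\tau/6$ and $\tau/(3+3\tau)$. Consistency holds for any fixed number of pairs, and it is almost sure when the sample moments converge almost surely. Replacing $n$ by $n/p$ in the bandwidths extends it to $p=o(n)$, a range that no estimator can enlarge. Under further smoothness, tail and curvature conditions, a refined estimator of the first pair attains the minimax rate $\sqrt{p/n}$.

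**Keywords:** canonical correlation analysis; Rényi's pseudodistances; consistency; growing dimension; minimax rate

## 1. Introduction

Canonical Correlation Analysis (CCA) [1] describes the association between random vectors $X\in\mathbb R^q$ and $Y\in\mathbb R^p$, $q\le p$, through highly correlated variables $U=a^TX$ and $V=b^TY$. Since correlation can miss non-linear dependence, Yin [2] maximized the mutual information of $U$ and $V$ instead. Iaci and Sriram [3] used density power divergences, and Mandal and Cichocki [4] used alpha-beta divergences.

Jaenada, Miranda, Pardo and Zografos [5] introduced RPCCA, in which the criterion is Rényi's pseudodistance (RP) with tuning parameter $\tau$. Their main theorem [5, Proposition 3] states that the kernel estimator of the first pair converges in probability. It assumes a fixed law, uniformly continuous projected densities, a unique maximum and a negligible fraction of observations with low density.

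A new difficulty arises when the dimensions grow. Take $p=q$. By solving linear equations, one can find directions that send about $p$ observations to one point of the plane. A kernel estimator with bandwidth $h$ then has a spike of mass $p/n$ and height of order $p/(nh^2)$. This spike adds about $(p/n)^{1+\tau}h^{-2\tau}$ to one of the averages in the RP, which can be large even if $p/n\to0$.

Spikes are a known form of overfitting in independent component analysis [6]; see [7] for a recent study of the kurtosis index. For Gaussian data, the possible weak limits of empirical projections were studied by Diaconis and Freedman [8], Bickel, Kur and Nadler [9], and Montanari and Zhou [10]. Non-Gaussian limits require $p$ to be at least of order $n$, so these limits do not detect the spike above. Tsur, Goldfeld and Greenewald [11] obtained error bounds for the maximal projected mutual information, for smooth densities bounded away from zero on a compact support. Their bounds concern the maximal value rather than the directions. Minimax rates for the directions are known in linear CCA [12,13]. We know of no earlier dimension threshold or rate for the RPCCA vectors.

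Our main result, Theorems 1 and 2, is a necessary and sufficient growth condition for consistency over the class given by (A1)–(A4) below. For the estimator used in [5], it reads

$$
q=o\big(n^{1-\frac{\tau}{3(1+\tau)}}\big),\qquad p=o\big(n^{1-\alpha(\tau)}\big),\qquad
\alpha(\tau)=\begin{cases}\frac{\tau}{5(1+\tau)},&0<\tau\le \frac15,\\[2pt] \frac{\tau}{6},&\frac15\le\tau\le1,\\[2pt] \frac{\tau}{3(1+\tau)},&\tau\ge1.\end{cases}\tag{1}
$$

The three regimes come from a spike in one marginal, a concentration along a segment, and a spike in the plane. No logarithmic factor is lost. In fixed dimension, we obtain almost sure convergence of successive pairs without continuity of the densities.

Section 2 sets out the model. Section 3 proves consistency, and Section 4 shows that the growth condition cannot be relaxed. Section 5 gives the optimal rate under stronger assumptions, and Section 6 concludes.

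## 2. Rényi's Pseudodistance Canonical Correlation Analysis in Growing Dimension

Fix $\tau>0$. For each $n$, let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. The law and the dimensions $1\le q\le p$ may depend on $n$. The covariance matrices of $X$ and $Y$ are finite and invertible. All procedures below are affine equivariant, so we take $X$ and $Y$ centered with identity covariance matrices. The letters $c,C$ denote positive constants that do not depend on $n$ or on the directions.

For $\theta=(a,b)$, let $W=(U,V)=(a^TX,b^TY)$ have density $f=f_\theta$, with marginals $f_U,f_V$. Put

$$
A=Ef^\tau(W),\quad A_U=Ef_U^\tau(U),\quad A_V=Ef_V^\tau(V),\quad B=E[f_U^\tau(U)f_V^\tau(V)].
$$

The RP criterion is

$$
d_\tau(\theta)=\frac{\ln A}{\tau(1+\tau)}-\frac{\ln B}{\tau}+\frac{\ln (A_UA_V)}{1+\tau}.\tag{2}
$$

Let $\mu=\mu_\theta$ be the empirical law of the points $W_i=(U_i,V_i)=(a^TX_i,b^TY_i)$, with standard deviations $s_1,s_2$. Let $\hat f_U,\hat f_V,\hat f$ be the Gaussian kernel estimators with bandwidths $gs_1$, $gs_2$ and $(hs_1,hs_2)$. Replacing the densities by these estimators, and expectations by $\mu$-averages, defines $\hat A,\hat A_U,\hat A_V,\hat B$ and $\hat d_\tau$. The deterministic sequences $g,h$ satisfy

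$$
h\to0,\qquad g\le h\ \text{ for large } n,\qquad h^2/g\to0,\qquad ng^2/\ln n\to\infty.\tag{3}
$$

This includes the choice $g=1.06\,n^{-1/5}$, $h=n^{-1/6}$ of [5].

Both criteria are invariant under rescaling of $a$ or $b$. We therefore work on the product $\Theta$ of the two unit spheres, with

$$
\operatorname{dist}(\theta,\theta')=\min_\pm|a\pm a'|+\min_\pm|b\pm b'|.
$$

The $j$th canonical pair $\theta_j^*=(a_j^*,b_j^*)$ maximizes $d_\tau$ on

$$
\Theta_j=\{\theta\in\Theta:\ a^Ta_i^*=b^Tb_i^*=0,\ i<j\}.
$$

Its estimator $\hat\theta_j=(\hat a_j,\hat b_j)$ maximizes $\hat d_\tau$ subject to $a^T\hat\Sigma_X\hat a_i=b^T\hat\Sigma_Y\hat b_i=0$ for $i<j$, where $\hat\Sigma_X,\hat\Sigma_Y$ are the sample covariance matrices.

Fix a number of pairs $k\le q$. We use the following conditions.

- **(A1)** There is $M\ge1$ such that $f,f_U,f_V\le M$ for all $n$ and $\theta\in\Theta$.
- **(A2)** $\sup_{n}\sup_{\theta\in\Theta}\|f_\theta(\cdot+x)-f_\theta\|_1\to0$ as $x\to0$.
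- **(A3)** $D_n:=|\bar X|+|\bar Y|+\|\hat\Sigma_X-I\|_{\rm op}+\|\hat\Sigma_Y-I\|_{\rm op}\to0$ in probability.
- **(A4)** For each $\epsilon>0$ there is $c>0$ such that, for large $n$ and $j\le k$, we have $d_\tau(\theta)\le d_\tau(\theta_j^*)-c$ whenever $\theta\in\Theta_j$ and $\operatorname{dist}(\theta,\theta_j^*)\ge\epsilon$.

Condition (A3) holds for uniformly sub-Gaussian vectors when $p=o(n)$, since then $D_n=O_P(\sqrt{p/n})$ [14, Theorem 5.39]. Under (A3), normalizing to unit length and to unit sample variance are asymptotically equivalent.

**Lemma 1.** *Under (A1) and (A2), the functions $A,A_U,A_V,B$ lie between two positive constants on $\Theta$. They and $d_\tau$ have a modulus of continuity that does not depend on $n$.*

**Proof.** The upper bounds follow from (A1). By Chebyshev's inequality, $P(W\in[-2,2]^2)\ge1/2$. The probability that $W$ lies in this square and one of $f(W),f_U(U),f_V(V)$ is below $1/96$ is at most $(16+4+4)/96=1/4$. This gives the lower bounds.

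Let $\Gamma$ be the $N(0,r^2I_2)$ density. By (A2), $\|\Gamma*f_\theta-f_\theta\|_1$ is uniformly small for small $r$. Also, $\|\Gamma*f_\theta-\Gamma*f_{\theta'}\|_1\le C|\theta-\theta'|/r$. Hence $\theta\mapsto f_\theta\in L^1$ is uniformly continuous, uniformly in $n$, and the same holds for the marginals. The claim follows from (A1) and the uniform continuity of $x^\tau$ on $[0,M]$. □

## 3. Consistency

Define the critical dimensions

$$
q_c=nh^{\frac{2\tau}{1+\tau}},\qquad p_c=n\min\Big\{g^{\frac{\tau}{1+\tau}},\ \max\big(h^\tau,h^{\frac{2\tau}{1+\tau}}\big)\Big\}.\tag{4}
$$

For large $n$, we have $nh^2\le q_c\le p_c\le nh^{\tau/(1+\tau)}$.

In Lemmas 2–4 we assume (A1), (A2), that $D_n\to0$ almost surely, and that

$$
q\le\lambda q_c,\qquad p\le\lambda p_c\quad\text{for large } n,\ \text{with a fixed }\lambda\in(0,1].\tag{5}
$$

If only (A3) holds, the conclusions hold in probability, because every subsequence has a further subsequence along which $D_n\to0$ almost surely.

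Write $\ell=\ln(1/h)$, so that $p\ell/n\to0$. Almost surely, for large $n$, we have $s_1,s_2\in[1/2,2]$ on $\Theta$, and the uncentered sample second moment matrices of $X$ and $Y$ have norm at most 2. Fix $h^4$-nets of the two spheres, with at most $e^{5q\ell}$ and $e^{5p\ell}$ points, and call their product *the net*. As in [10], we combine a net with a discretization of the projected data. Here the cells shrink with the bandwidth.

We first treat truncated averages. For $F\in\{A,A_U,A_V,B\}$, let $\hat F^{[T]}$ be $\hat F$ with each kernel estimator replaced by its minimum with $T$.

**Lemma 2.** *For each fixed $T\ge M$, $\sup_\Theta|\hat F^{[T]}-F|\to0$ almost surely.*

**Proof.** Let $\zeta=(\ln n)^{-1/4}$. Partition $[-1/\zeta,1/\zeta]^2$ into $O(\zeta^{-4}g^{-2})=o(n)$ squares of side at most $\zeta g$. Add the complement as one more cell; it has probability at most $2\zeta^2$. By Hoeffding's inequality, the probability that $|\mu(S)-P(W\in S)|>\epsilon$ for some union $S$ of cells and some net point is at most $e^{-2n\epsilon^2+o(n)}$. By the Borel–Cantelli lemma, these differences tend to zero uniformly, almost surely.

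Fix such a sample path and any sequence $\theta=\theta_n$. Moving $\theta$ to the net changes the empirical and population projections by $O(h^4)=o(g)$ in root mean square. Hence there are couplings of $\hat W\sim\mu_\theta$ and $W\sim f_\theta$ under which $|\hat W-W|/g\to0$ in probability. Expectations in the rest of the proof refer to these couplings.

Write $\hat f=\Gamma*\mu$, where $\Gamma$ is the bivariate kernel. We have

$$
\|\Gamma(\cdot-w)-\Gamma(\cdot-w')\|_1\le\min(2,C|w-w'|/h),
$$

so $\|\hat f-\Gamma*f\|_1\to0$. By (A2), $\|\hat f-f\|_1\to0$, and therefore $E|\hat f(W)-f(W)|\le M\|\hat f-f\|_1\to0$.

The function $\bar\Gamma(w)=h\sup_{|x|\le h}|\nabla\Gamma(w+x)|$ has bounded integral, so $E(\bar\Gamma*\mu)(W)\le CM$. When $|\hat W-W|\le h$,

$$
|\hat f(\hat W)-\hat f(W)|\le h^{-1}|\hat W-W|\,(\bar\Gamma*\mu)(W).
$$

Thus $\hat f(\hat W)-f(W)\to0$ in probability. The same argument, with $g$ in place of $h$, applies to both marginals under the same couplings. Finally, $\hat F^{[T]}$ and $F$ are expectations of one bounded, uniformly continuous function of the estimated and the true density values, respectively. □

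The truncated part is controlled through four histograms on regular grids: that of $W$ with side $h$, those of $U$ with sides $h$ and $g$, and that of $V$ with side $g$. For any of them, let $\omega\ge h^2$ be the cell volume, and let $H$ be the height, that is, empirical mass divided by $\omega$. Put $\nu=q$ for the histograms of $U$ and $\nu=p$ otherwise. Let $M'\ge1$ be a constant that bounds the corresponding population densities.

**Lemma 3.** *There is an absolute constant $c_1\ge1$ such that, for each $\delta\in(0,1)$, almost surely for large $n$ and all $\theta\in\Theta$,*

$$
\mu(H>c_1M')\le \frac{c_1\nu\ell}{n},\qquad \mu(H>h^{-\delta})\le\frac{c_1\nu}{\delta n}.
$$

**Proof.** Call a cell *central* if it contains a point with all coordinates in $[-1/h,1/h]$. For large $n$ there are at most $n^2$ central cells. The net produces at most $e^{10\nu\ell}$ different projections for the histogram considered.

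For $t\ge e^2M'$, set
$$x=\frac{20\nu\ell}{n\ln(t/(eM'))}.$$
If $S$ is a union of $j\geq1$ cells and $y=\max(x,tj\omega)$, Chernoff's bound gives

$$
P(\mu(S)\ge y)\le(eM'j\omega/y)^{ny}\le e^{-ny\ln(t/(eM'))}\le e^{-10\nu\ell-jnh^2}.
$$

The last step uses $y\ge(x+tj\omega)/2$. Summing over the net and over unions of central cells gives at most $\sum_{j\ge1}(n^2e^{-nh^2})^j$, which is summable over large $n$ by (3). So, eventually, at every net point the central cells of height above $t$ have total mass at most $x$.

Now move an arbitrary $\theta$ to a nearest net point $\theta'$. Discard an observation if one of its projected coordinates moves by more than $h^3$, or exceeds $1/h$ in absolute value at $\theta'$. By Markov's inequality, the discarded mass is at most $8h^2\le8\omega$. Every other observation lands in a central cell equal or adjacent to its original cell.

A cell of height $H>18t$ at $\theta$ retains at least half of its mass. Hence one of at most nine neighboring central cells has height at least $H/18>t$ at $\theta'$. Each cell is selected in this way at most nine times. It follows that $\mu_\theta(H>18t)\le162x$. Taking $t=e^2M'$ and $t=h^{-\delta}/18$ proves the two bounds. □

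The second bound contains no logarithm and does not involve $M'$. Both facts are needed for the sharp result.

**Lemma 4.** *Let $M_U\ge1$ bound all the densities $f_U$. There is $c_0$, depending only on $\tau$ and $M_U$, such that almost surely, uniformly on $\Theta$,*

$$
\hat A\le A+c_0\lambda+o(1),\qquad \hat A_V\le A_V+c_0\lambda+o(1),\qquad \hat A_U\le A_U+o(1),
$$

*and $\hat F\ge F-o(1)$ for $F\in\{A,A_U,A_V,B\}$. If $p$ is bounded, then $\sup_\Theta|\hat d_\tau-d_\tau|\to0$ almost surely.*

**Proof.** The lower bounds follow from Lemma 2, since $\hat F\ge\hat F^{[T]}$.

Consider one of the three kernel estimators, say $\hat f$, and the histogram $H$ at its scale. Since $s_1,s_2\in[1/2,2]$, the estimator is bounded by the lattice convolution of $H$ with a fixed non-negative sequence. The sum $\bar c\ge1$ of this sequence is an absolute constant.

Put $L=c_1M$, $T=2\bar cL$ and $H'=H1\{H>L\}$, and let $G$ be the convolution of $H'$ with that sequence. Then $\hat f\le\bar cL+G$. Where $\hat f>T$, we have $G>\bar cL$, and hence $\hat f\le2G$ and $H\le G/\bar c+H'$. As $G$ is constant on cells, the Hölder and Young inequalities give

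$$
\int_{\hat f>T}\hat f^\tau d\mu\le2^\tau\!\int G^\tau(G/\bar c+H')\,dw\le2^{1+\tau}\bar c^{\,\tau}\!\int (H')^{1+\tau}dw=2^{1+\tau}\bar c^{\,\tau}\!\int_{H>L}H^\tau d\mu .
$$

By Lemma 2, it remains to bound the last integral.

Take $\delta=\frac{1-\tau}{2(1+\tau)}$ if $\tau<1$, and $\delta=\frac1{2(1+\tau)}$ otherwise. By Lemma 3, a cell of height above $h^{-\delta}$ has height at most $c_1\nu/(\delta n\omega)$. Splitting at $h^{-\delta}$ gives, for all four histograms,

$$
\int_{H>c_1M'}H^\tau d\mu\le\frac{c_1\nu\ell}{n}h^{-\delta\tau}+\Big(\frac{c_1\nu}{\delta n}\Big)^{1+\tau}\omega^{-\tau}.\tag{6}
$$

The first term tends to zero because $\nu/n\le h^{\tau/(1+\tau)}$. By (5),

$$
(p/n)^{1+\tau}g^{-\tau}\le\lambda,\qquad (q/n)^{1+\tau}g^{-\tau}\le(h^2/g)^\tau\to0 .
$$

This proves the claims for $\hat A_V$ and $\hat A_U$. If $\tau\ge1$, then also $(p/n)^{1+\tau}h^{-2\tau}\le\lambda$, which proves the claim for $\hat A$.

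Let $\tau<1$. Let $H$ and $H_U$ be the histograms of $W$ and $U$ with side $h$, so that $H\le H_U/h$. The set $\{L<H\le h^{-\delta}\}$ contributes $o(1)$, as before. The set $\{H>h^{-\delta},\,H_U\le c_1M_U\}$ contributes at most

$$
\frac{c_1p}{\delta n}\Big(\frac{c_1M_U}{h}\Big)^\tau\le\frac{c_1^{1+\tau}M_U^\tau}{\delta}\,\lambda .
$$

By (6) applied to $H_U$, the set $\{H_U>c_1M_U\}$ contributes at most

$$
\frac{c_1q\ell}{n}h^{-\tau-\delta\tau}+\Big(\frac{c_1q}{\delta n}\Big)^{1+\tau}h^{-2\tau}\le c_1\ell h^{\delta\tau}+(c_1/\delta)^{1+\tau}\lambda.
$$

This completes the bound for $\hat A$.

If $p$ is bounded, then eventually $\mu(H>L)\le c_1p\ell/n<h^2$. This is less than the mass of a single cell of height above $L$, so no such cell exists. The truncation at $T$ is then inactive, and Lemmas 1 and 2 give the last assertion. □

**Theorem 1.** *Assume (3), (A1)–(A4), $q=o(q_c)$ and $p=o(p_c)$. Then, for each $j\le k$,*

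$$
\operatorname{dist}(\hat\theta_j,\theta_j^*)\to0,\qquad \hat d_\tau(\hat\theta_j)-d_\tau(\theta_j^*)\to0
$$

*in probability. Both limits hold almost surely if $D_n\to0$ almost surely.*

**Proof.** It suffices to prove the almost sure version. Since $\lambda$ in (5) is arbitrary, Lemmas 1 and 4 and the signs in (2) give

$$
\sup_\Theta(\hat d_\tau-d_\tau)\le o(1).\tag{7}
$$

Only a lower bound for $\hat B$ is used here.

Next apply the last part of Lemma 4 to the vectors $(a_i^{*T}X)_{i\le k}$ and $(b_i^{*T}Y)_{i\le k}$. It shows that $\hat d_\tau-d_\tau\to0$ uniformly over directions in the spans of the first $k$ canonical vectors.

Suppose the theorem holds for all indices below $j$. The span of $a_1^*,\dots,a_j^*$ contains a unit vector satisfying the $j-1$ sample constraints. Up to signs, $\hat\Sigma_X\hat a_i-a_i^*\to0$ for $i<j$, so this vector is within $o(1)$ of $\pm a_j^*$. The same holds for $b$. Comparing $\hat\theta_j$ with this feasible pair gives

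$$
\hat d_\tau(\hat\theta_j)\ge d_\tau(\theta_j^*)-o(1).
$$

The sample constraints also show that $\hat\theta_j$ is within $o(1)$ of some $\theta'\in\Theta_j$. By (7) and Lemma 1,

$$
d_\tau(\theta_j^*)-o(1)\le\hat d_\tau(\hat\theta_j)\le d_\tau(\theta')+o(1)\le d_\tau(\theta_j^*)+o(1).
$$

Condition (A4) completes the induction. □

**Remark 1.** Suppose the law is fixed and the observations form one i.i.d. sequence. Then $D_n\to0$ almost surely and the growth conditions hold. By Lemma 1, (A4) reduces to uniqueness of the maximizers up to signs.

Uniform continuity of the projected densities, jointly in the direction and the argument, implies (A1) and (A2). Indeed, a uniformly equicontinuous family of densities is uniformly bounded, and the present family is tight. Theorem 1 therefore contains [5, Proposition 3] for the kernel and bandwidths adopted there. Continuity is not needed: (A2) holds whenever $(X,Y)$ has a density, by continuity of translation in $L^1$.

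**Corollary 1.** *Assume (A1)–(A4). With the bandwidths of [5], the conclusions of Theorem 1 hold under (1). With*

$$
g=1.06\,(p/n)^{1/5},\qquad h=(p/n)^{1/6},\tag{8}
$$

*they hold for every $\tau>0$ whenever $p=o(n)$.*

**Proof.** The first claim follows by substitution in (4). The choice (8) satisfies (3), and $p/q_c\le p/(nh^2)=(p/n)^{2/3}\to0$. □

## 4. Sharpness

We now show that, at the critical dimensions, the estimated directions themselves can be wrong.

**Theorem 2.** *Assume (3). Let $1\le\bar q_n\le\bar p_n$ be integers such that $\bar q_n/q_c+\bar p_n/p_c\not\to0$. Then there are dimensions $q\le\bar q_n$, $p\le\bar p_n$, uniformly sub-Gaussian laws with $C^\infty$ densities satisfying (A1)–(A4) for $k=1$, and $\epsilon>0$, such that*

$$
\limsup_{n\to\infty}P\big(\operatorname{dist}(\hat\theta_1,\theta_1^*)>\epsilon\big)=1.
$$

**Proof.** *Step 1: the dimensions.* There are $\lambda\in(0,1]$ and a subsequence along which one of the following holds:

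- (i) $\bar p_n\ge\lambda p_c$, and $p_c/(ng^{\tau/(1+\tau)})$ is bounded away from zero;
- (ii) $\bar p_n\ge\lambda p_c$, and this ratio tends to zero;
- (iii) $\bar q_n\ge\lambda q_c$.

We work along this subsequence and take $p=q=1$ elsewhere. In (i) and (ii), let $q=1$ and $p=\lfloor\lambda p_c\rfloor$. In (iii), let $p=q=\lfloor\lambda q_c\rfloor$. Then (5) holds, $p\to\infty$ and $p/n\to0$.

Put $N=\lfloor p/4\rfloor$ and $\kappa=N/n$. In the three cases,

$$
\begin{aligned}
&\text{(i)}&&\kappa^{1+\tau}g^{-\tau}\asymp1;\\
&\text{(ii)}&&\kappa^{1+\tau}g^{-\tau}\to0,\qquad \min(\kappa h^{-\tau},\kappa^{1+\tau}h^{-2\tau})\ge c;\\
&\text{(iii)}&&\kappa^{1+\tau}h^{-2\tau}\asymp1.
\end{aligned}\tag{9}
$$

*Step 2: the laws.* Let $\pi_1,\pi_2$ be even, compactly supported $C^\infty$ densities with variance one that vanish near zero. Let the first coordinates $(X^{(1)},Y^{(1)})$ have density

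$$
\pi_1(x)\pi_2(y)\{1+\rho\operatorname{sgn}(xy)\},\qquad0<\rho<1.
$$

All other coordinates are standard normal, independent of each other and of this pair. We fix $\pi_1$ now and choose $\pi_2,\rho$ in Step 5.

The variable $U$ has the law of $a^{(1)}X^{(1)}+(1-(a^{(1)})^2)^{1/2}Z$, with $Z$ an independent standard normal variable. One of the two coefficients is at least $1/\sqrt2$ in absolute value. Thus we may take $M_U=\sqrt2\max(1,\|\pi_1\|_\infty)$, and $f_V$ is bounded similarly. Moreover,

$$
f(u,v)=f_U(u)f_V(v)\{1+\rho\,r_1(u)r_2(v)\},
$$

where $r_1(u)=E[\operatorname{sgn}X^{(1)}\mid U=u]$ and $r_2(v)=E[\operatorname{sgn}Y^{(1)}\mid V=v]$. This proves (A1). The derivatives of the joint density in unit directions are uniformly bounded in $L^1$, which gives (A2). Sub-Gaussianity gives (A3).

The marginals are even and $r_1,r_2$ are odd. Hence $B=A_UA_V$ and

$$
d_\tau(\theta)=\frac{\ln E_*\Psi(\rho r_1r_2)}{\tau(1+\tau)},\qquad\Psi(x)=\frac{(1+x)^{1+\tau}+(1-x)^{1+\tau}}2,
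$$

where $E_*$ refers to the density proportional to $(f_Uf_V)^{1+\tau}$.

The function $\Psi$ is strictly increasing in $|x|$. We have $|r_1|=1$ almost surely if $|a^{(1)}|=1$, and $|r_1|<1$ everywhere otherwise. The same holds for $r_2$. So $d_\tau$ is a fixed continuous function of $(a^{(1)},b^{(1)})$, maximal exactly when $|a^{(1)}|=|b^{(1)}|=1$. This proves (A4). At $\theta_1^*$,

$$
d_\tau=\frac{\ln\Psi(\rho)}{\tau(1+\tau)},\qquad A_V=\int\pi_2^{1+\tau},\qquad A\ge A_V\int\pi_1^{1+\tau}.\tag{10}
$$

*Step 3: a spurious direction.* We choose a set $\mathcal I$ of $N$ indices and targets $t_i$, $i\in\mathcal I$.

- In (i), take the $N$ largest $X_i$, and set $t_i=0$.
- In (ii), take the $N$ values $X_i$ nearest to a fixed point where $\pi_1>0$, and set $t_i=0$. With probability tending to one, these values lie in an interval of length $C\kappa$.
- In (iii), take $\mathcal I=\{1,\dots,N\}$ and $t_i=hi/N$.

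Choose a unit vector $\tilde b$ with $\tilde b^{(1)}=0$ and $\tilde b^TY_i=t_i$ for $i\in\mathcal I$, using only the Gaussian coordinates of these $N$ observations. Such a vector exists with probability tending to one. Indeed, the least singular value of the $N\times(p-1)$ Gaussian matrix is at least $\sqrt{p-1}-\sqrt N-x$ with probability at least $1-2e^{-x^2/2}$ [14, Corollary 5.35]. It therefore exceeds $\sqrt N/2$ with probability tending to one. The solution of least norm then has norm at most $2h<1$, and we add a null vector to reach unit length.

In (iii), choose $\tilde a$ in the same way. Otherwise put $\tilde a=1$. At $\tilde\theta=(\tilde a,\tilde b)$, the values $V_i$, $i\notin\mathcal I$, are i.i.d. standard normal and independent of the $X$-sample. In (iii), the values $U_i$, $i\notin\mathcal I$, are also i.i.d. standard normal. The population projections at $\tilde\theta$ are independent. Hence $d_\tau(\tilde\theta)=0$, and the four population functionals there depend only on $\pi_1$ and $\tau$.

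The indices in $\mathcal I$ contribute $O(\kappa)$ to each truncated average. By Lemma 2, at $\tilde\theta$,

$$
\hat A\ge A+\frac1n\sum_{i\in\mathcal I}\hat f^\tau(W_i)-o_P(1),
$$

and likewise for $\hat A_V$. In (i), $\hat f_V(0)\ge c\kappa/g$, so (9) gives $\hat A_V\ge A_V+c-o_P(1)$.

If the points $W_i$, $i\in\mathcal I$, are covered by $J$ squares of side $h$, convexity of $x^{1+\tau}$ gives

$$
\frac1n\sum_{i\in\mathcal I}\hat f^\tau(W_i)\ge c\,\kappa^{1+\tau}(Jh^2)^{-\tau}.
$$

We can take $J\le C(1+\kappa/h)$ in (ii) and $J=1$ in (iii). By (9), $\hat A\ge A+c-o_P(1)$ in both cases. None of these constants depends on $\pi_2$ or $\rho$.

*Step 4: $\hat B$ does not offset the gain.* Let $K_r$ be the $N(0,r^2)$ density. Then $K_{gs}\le4K_{2g}$ for $s\in[1/2,2]$. Put

$$
S(v)=\frac4n\sum_{i\in\mathcal I}K_{2g}(v-t_i).
$$

For i.i.d. data, integration by parts bounds the uniform deviation of a $K_{2g}$-estimator from its mean by $C/g$ times the Kolmogorov distance. This is $O_P(1/(g\sqrt n))=o_P(1)$. So, for a large fixed $T\geq M$, with probability tending to one, $\hat f_V\le T/2+S$ everywhere. The same bound holds for $\hat f_U$ in (iii). In (i) and (ii), $\hat f_U\le4\pi_1+o_P(1)\le T$ uniformly.

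For standard normal $Z$, we have $ES(Z)\le4\kappa$ and $S\le C\kappa/g$. Thus $ES^\tau(Z)\le(4\kappa)^\tau$ if $\tau\le1$, while

$$
ES^\tau(Z)\le C\kappa^\tau g^{1-\tau}\le Cg^{1/(1+\tau)}\qquad\text{if }\tau>1.
$$

In both cases $ES^\tau(Z)\to0$.

For $i\notin\mathcal I$, use the inequality $\hat f_V^\tau\le\min(\hat f_V,T)^\tau+(2S)^\tau$, its analogue for $U$ in (iii), and the independence of $U_i$ and $V_i$. Lemma 2 and Markov's inequality give

$$
\hat B\le B+\frac1n\sum_{i\in\mathcal I}\hat f_U^\tau(U_i)\hat f_V^\tau(V_i)+o_P(1).
$$

In (i) and (ii), the middle term is at most $C\kappa(1+\kappa/g)^\tau\max_{i\in\mathcal I}\hat f_U^\tau(U_i)$. In (ii), this tends to zero by (9). In (i), the factor before the maximum is bounded. The maximum is $o_P(1)$, because the selected $X_i$ approach the right endpoint of the support of $\pi_1$, where $\pi_1$ vanishes.

In (iii), the spacing of the targets gives $S\le4\kappa/h+C/(ng)$. The middle term is then at most $C\kappa(1+\kappa/h)^{2\tau}=O(\kappa+\kappa^\tau)$.

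Hence $\hat B\le B+o_P(1)$ in all cases. Together with Step 3 and the lower bounds in Lemma 4, this yields

$$
\hat d_\tau(\tilde\theta)\ge c_*-o_P(1),\tag{11}
$$

where $c_*>0$ does not depend on $\pi_2$ or $\rho$.

*Step 5: comparison with the true pair.* By Lemma 4, uniformly on $\Theta$,

$$
\hat d_\tau\le d_\tau+\frac{c_0}{\tau(1+\tau)A}+\frac{c_0}{(1+\tau)A_V}+o_P(1),
$$

and $c_0$ does not depend on $\pi_2$ or $\rho$. Take $\rho$ small, and concentrate $\pi_2$ near $\pm1$ so that $\int\pi_2^{1+\tau}$ is large. By (10), we can make the sum of the three deterministic terms smaller than $c_*/3$ at $\theta_1^*$. By Lemma 1, it stays below $c_*/2$ within some fixed distance $\epsilon$ of $\theta_1^*$. In view of (11), with probability tending to one this neighborhood contains no maximizer. □

## 5. Rate of Convergence

We now refine the estimator of the first pair $\theta^*=\theta_1^*$. The construction combines higher-order kernels and trimming, as in [15], with gradient steps on fresh batches, as in [16].

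Let $t=\min(\tau,1)$ and $\varepsilon=t/6$, and fix an integer $s>3+6/t$. Let $\mathcal B\subset\mathbb R^{q+p}$ be a ball of fixed radius at most $1/2$ about $\theta^*$. Regard

$$z=(z_0,z_1,z_2)=(f(u,v),f_U(u),f_V(v))$$

as a function of $\theta\in\mathcal B$ and $w=(u,v)$. Write $\nabla$ for the gradient in $\theta$, and $\dot z_j$ for the gradient of $z_j$ in $(\theta,w)$. We add two conditions, with constants independent of $n$.

- **(B1)** The density $f$ is $C^{s+1}$ on $\mathcal B\times\mathbb R^2$, with $|\partial_w^\beta f|+|\nabla\partial_w^\beta f|\le Ce^{-c|w|}$ for $|\beta|\le s$. Also, $|\dot z_j|\le Cz_j^{1-\varepsilon}$ for $j=0,1,2$.
- **(B2)** On $\mathcal B\cap\Theta$, we have $\langle\nabla d_\tau(\theta),\theta^*-\theta\rangle\ge c_2|\theta-\theta^*|^2$ and $|\nabla d_\tau(\theta)|\le C_2|\theta-\theta^*|$.

For a batch of size $m$, put $\sigma=m^{-1/(2s)}$ and $\eta=m^{-1/2}\sigma^{-3}$. The choice of $s$ ensures that

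$$
\eta^{t/2}\sigma^{-3}\ln^2m\to0.\tag{12}
$$

Fix a smooth, even, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,s-1$. Let $\tilde z$ consist of the corresponding estimators of $z$, with bandwidth $\sigma$ and the product kernel for $z_0$.

Let $\chi$ be a fixed smooth function equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$, and put $\varphi(x)=x_+^\tau\chi(x/\eta)$. Estimate $F=A$, $B$ and $A_UA_V$ by $\tilde F=\int\Phi(\tilde z)\,dw$, where, respectively,

$$
\Phi(z)=z_0\varphi(z_0),\qquad z_0\varphi(z_1)\varphi(z_2),\qquad z_1\varphi(z_1)z_2\varphi(z_2).
$$

Substitution in (2) defines $\tilde d_\tau$. If some $\tilde F\le0$, set $\nabla\tilde d_\tau=0$.

**Lemma 5.** *Assume (A1), (A2) and (B1). For large $m$ and each $\theta\in\mathcal B$, there is an event $\mathcal G$ such that*

$$
P(\mathcal G^c)\le Ce^{-cm^{1/s}},\qquad E\big[|\nabla\tilde d_\tau(\theta)-\nabla d_\tau(\theta)|\,1_{\mathcal G}\big]\le C\sqrt{p/m}.
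$$

**Proof.** Let $\Delta=\tilde z-z$. By (B1) and Taylor's formula, $|E\Delta_j|+|E\nabla\Delta_j|\le C\sigma^s=Cm^{-1/2}$. Since $E(|X|^2+|Y|^2)\le2p$, we also have

$$
E|\nabla\Delta_j|\le C\sigma^{-3}\sqrt{p/m}.\tag{13}
$$

Let $\mathcal G=\{\max_j\|\Delta_j\|_\infty\le\eta/2\}$. Integration by parts bounds $\|\tilde z_j-E\tilde z_j\|_\infty$ by $C\sigma^{-2}$ times the bivariate Kolmogorov distance. This distance exceeds $x/\sqrt m$ with probability at most $Ce^{-x^2}$ [17]. The bound on $P(\mathcal G^c)$ follows.

*Derivative bounds.* For $F=A$, put $y=\Pi=z_0$. In the other two cases, put $y=\min(z_1,z_2)$ and $\Pi=z_1z_2$. In all cases $\Pi\le Cy$ and $y\le Ce^{-c|w|}$. We claim that, for $|\xi-z|_\infty\le\eta/2$ and $|\beta|\le2$,

$$
|\partial^\beta\Phi(\xi)|+\sum_j|\partial^\beta\partial_j\Phi(\xi)|\,|\dot z_j|\le Cy^{1-|\beta|-2\varepsilon}\,\Pi^t\,1\{y\ge\eta/2\}.\tag{14}
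$$

For $r\le3$, the derivative $\varphi^{(r)}(\xi_j)$ vanishes unless $\xi_j\ge\eta$. In that case $z_j\ge\eta/2$, $\xi_j\asymp z_j$ and $|\varphi^{(r)}(\xi_j)|\le Cz_j^{t-r}$. Together with $|\dot z_j|\le Cz_j^{1-\varepsilon}$, this proves (14) for $A$ and $A_UA_V$.

For $B$, note that $z_0^\varepsilon$ is Lipschitz in $w$ by (B1). Integrating $z_0$ over an interval of length $cz_0^\varepsilon$ in either variable gives $y\ge cz_0^{1+\varepsilon}$. Hence $z_0\le Cy^{1-\varepsilon}$ and $|\dot z_0|\le Cy^{1-2\varepsilon}$. Also, $|\xi_0|\le Cy^{1-\varepsilon}$ when $y\ge\eta/2$. Since $\Phi$ is linear in $\xi_0$, (14) follows.

*Trimming error.* For $\beta=0$ and $\xi=z$, the bound (14) without the indicator also holds when $\varphi(x)$ is replaced by $x^\tau$. This justifies differentiation under the integral and gives $|\nabla F|\le C$.

The trimmed and untrimmed integrands, and their gradients, differ only where $y\le2\eta$. There they are at most $Cy^{1+t-3\varepsilon}\Pi^\varepsilon\le C\eta^{1+t/2}\Pi^\varepsilon$. By (12), replacing $F$ by $\int\Phi(z)\,dw$ changes its value and its gradient by $o(m^{-1/2})$.

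*Linearization.* Put $\psi_j=\partial_j\Phi(z)$. By (14) with $|\beta|=1$, the function $\psi_j$ and its gradient in $(\theta,w)$ are bounded by $Ce^{-c|w|}$. For $|\beta|=2$, the right side of (14) is at most $C\eta^{t/2-1}1\{|w|\le C\ln m\}$. On $\mathcal G$, Taylor's formula therefore gives

$$
\Phi(\tilde z)-\Phi(z)=\sum_j\psi_j\Delta_j+R_0,\qquad
\nabla[\Phi(\tilde z)-\Phi(z)]=\sum_j(\Delta_j\nabla\psi_j+\psi_j\nabla\Delta_j)+R_1,
$$

where

$$
|R_0|+|R_1|\le C\eta^{t/2}\Big(\eta+\sum_j|\nabla\Delta_j|\Big)1\{|w|\le C\ln m\}.
$$

By (12) and (13), the integral of this bound has expectation $o(\sqrt{p/m})$.

The integrals $\int\psi_j\Delta_j$, $\int\Delta_j\nabla\psi_j$ and $\int\psi_j\nabla\Delta_j$ have means $O(m^{-1/2})$. After centering, the first two are averages of i.i.d. terms of bounded norm. In the third, integration by parts moves the derivative from the kernel onto $\psi_j$. It becomes a centered average of i.i.d. vectors of norm at most $C(|X_i|+|Y_i|)$. All three integrals are thus $O(\sqrt{p/m})$ in root mean square.

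We have shown that $E[(|\tilde F-F|+|\nabla\tilde F-\nabla F|)1_{\mathcal G}]\le C\sqrt{p/m}$. On $\mathcal G$, the expansion also gives $|\tilde F-F|\le C\eta$. By Lemma 1 and rescaling, $F\ge c$ on $\mathcal B$. Hence the same expected error bound holds for $\nabla\tilde F/\tilde F-\nabla F/F$, and (2) completes the proof. □

For convenience, suppose that $2n$ observations are available. From the first $n$, compute $\hat\Sigma_X$, $\hat\Sigma_Y$ and $\hat\theta_1$, using the bandwidths (8). Let $J=\lceil\ln^2(n/p)\rceil$. From the other $n$, form disjoint batches of sizes $m_j=\lfloor n/(2j^2)\rfloor$, $j\le J$.

Start at $\hat\theta_1$. For $j=J,J-1,\dots,1$, rescale the current pair so that $a^T\hat\Sigma_Xa=b^T\hat\Sigma_Yb=1$, and then use batch $j$ for the update

$$
(a,b)\leftarrow\big(a+\gamma\hat\Sigma_X^{-1}\nabla_a\tilde d_\tau,\ b+\gamma\hat\Sigma_Y^{-1}\nabla_b\tilde d_\tau\big).
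$$

Let $\check\theta$ be the final pair, rescaled to $\Theta$. If an update is undefined or gives a zero vector, return $\hat\theta_1$.

**Theorem 3.** *Assume (A1)–(A4) for $k=1$, (B1), (B2) and $p=o(n)$. For any fixed $\gamma\in(0,c_2/C_2^2]$,*

$$
\operatorname{dist}(\check\theta,\theta^*)=O_P\big(\sqrt{p/n}\big).
$$

**Proof.** Choose the signs of $\theta^*$ to match $\hat\theta_1$. At a given step, let $\theta^0=(a^0,b^0)$ be the current pair rescaled to $\Theta$. Put $r=|\theta^0-\theta^*|$, and let $Q$ be the norm of the gradient error. By scale invariance of $d_\tau$, the updated vector divided by $|a|$ is

$$
a^0+\gamma|a|^{-2}\hat\Sigma_X^{-1}\nabla_ad_\tau(\theta^0)+O(Q)=a^0+\gamma\nabla_ad_\tau(\theta^0)+O(D_nr+Q),
$$

and similarly for $b$. By (B2),

$$
|\theta^0+\gamma\nabla d_\tau(\theta^0)-\theta^*|^2\le(1-\gamma c_2)r^2 .
$$

For a unit vector $u$, we have $|x/|x|-u|^2\le|x-u|^2/|x|$. So, as long as $r$, $Q$ and $D_n$ are below a small constant, the current pair lies in $\mathcal B$ and the next error satisfies

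$$
r^+\le\varrho r+CQ,\qquad\varrho=1-\gamma c_2/4.\tag{15}
$$

Let $Q_j$ be the gradient error for batch $j$, set to zero if the current pair is outside $\mathcal B$ or if $\mathcal G$ fails. The batch is independent of the current pair, so Lemma 5 gives $EQ_j\le Cj\sqrt{p/n}$. Hence $\sum_jQ_j=O_P(J^2\sqrt{p/n})=o_P(1)$.

The probability that $\mathcal G$ fails at some iterate in $\mathcal B$ is at most $CJ\exp(-cm_J^{1/s})\to0$. The initial error is $o_P(1)$ by Corollary 1. By induction, (15) holds at every step with probability tending to one. The final error is then at most

$$
\varrho^J+C\sum_{j\le J}\varrho^{j-1}Q_j=O_P\big(\sqrt{p/n}\big).\qquad\square
$$

The matching lower bound is of a type known in linear CCA [12,13]. We include the argument for completeness.

**Remark 2.** Consider normal laws with $\operatorname{Cov}(X,Y)=\frac12a^*b^{*T}$, where $a^*,b^*$ are unit vectors. The correlation of $U$ and $V$ is $R=(a^Ta^*)(b^Tb^*)/(2|a||b|)$. The computation in [5, Proposition 2] gives

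$$
d_\tau=\frac1{2\tau}\ln\Big(1-\frac{\tau^2R^2}{(1+\tau)^2}\Big)-\frac{\ln(1-R^2)}{2(1+\tau)},
$$

which has positive derivative in $R^2$. Thus $\theta^*=(a^*,b^*)$ and (A4) holds. On $\Theta$,

$$\langle\nabla R,\theta^*-\theta\rangle=(\tfrac12-R)(a^Ta^*+b^Tb^*),\qquad |\nabla R|\le C|\theta-\theta^*|,$$

which gives (B2) on a small ball. The densities $f_\theta$ are bivariate normal with uniformly non-degenerate covariance matrices, so (A1), (A2) and (B1) hold. Condition (A3) holds when $p=o(n)$.

Let $p\ge2$, fix $a^*$, and put $r=\frac1{10}\min(1,\sqrt{p/n})$. The ball of radius $r$ in $\mathbb R^{p-1}$ contains at least $4^{p-1}$ points $x$ at mutual distance at least $r/4$. Take $b^*=(\sqrt{1-|x|^2},x)$. The Kullback–Leibler divergence between the samples for two such vectors $b,b'$ is $n|b-b'|^2/6\le0.03p$. By Fano's inequality, every estimator $\bar\theta$ satisfies

$$
\sup_{b^*}P\Big(\operatorname{dist}(\bar\theta,\theta^*)\ge\tfrac1{80}\min(1,\sqrt{p/n})\Big)\ge1-\frac{0.03p+\ln2}{(p-1)\ln4}\ge\frac13 .
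$$

Neither the range $p=o(n)$ in Corollary 1 nor the rate in Theorem 3 can therefore be improved by any estimator.

## 6. Conclusions

For fixed $\tau>0$ and Gaussian kernels with bandwidths satisfying (3), the quantities in (4) are the exact dimension thresholds for consistency of RPCCA over the class (A1)–(A4). For the original bandwidths, they are smaller than $n$ by a power of $n$. The bandwidths (8) remove this loss. Under (B1) and (B2), gradient refinement then attains the minimax rate for the first pair, which is root-$n$ in fixed dimension.

The necessity result concerns the whole class, and particular laws may allow consistency beyond the thresholds. We have assumed that the sample criterion is maximized globally. The case $\tau=0$ and rates for later pairs are not treated here.
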